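# Learning the Best Exploration Rate of a Smooth Banditron on Randomly Ordered Data with Known Instances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study whether the exploration rate of a multiclass bandit classifier can be learned online. The benchmark is the expected number of mistakes that the best rate actually makes, rather than an upper bound on that number. We consider a smooth Banditron, which replaces the maximum by a smooth strongly convex potential, predicts through a Lipschitz link, and collects labels in exploratory rounds. The data set is any set of labeled points in the unit ball. It arrives in uniformly random order, and its unlabeled instances are known in advance. For a fixed number of classes, we give an algorithm whose expected mistakes in $T$ rounds exceed those of the best exploration rate and step size by $o(T)$, uniformly over data sets and dimensions. For the quadratic potential the excess is $O(T/\log^{1/5}T)$, and for one three-class link every algorithm has worst-case excess at least $T/\log^{16}T$. For unrestricted base learners the worst-case excess is $\Omega(T)$.

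**Categories and Subject Descriptors:** I.2.6 [Artificial Intelligence]: Learning

**General Terms:** Theory, Algorithms

**Keywords:** Bandit Feedback, Multiclass Classification, Exploration Rate, Model Selection

## 1. INTRODUCTION

In multiclass bandit prediction, the learner finds out only whether its predicted label was correct. To discover labels that its model would not choose, it must sometimes guess. Guessing costs mistakes now, and whether it saves mistakes later depends on the data.

Banditron [9] guesses with a fixed probability $\gamma$. Valizadegan, Jin and Wang [18] observed that its error is sensitive to $\gamma$, and that the value minimizing the mistake bound can be far from the value minimizing the mistakes. They proposed rules that adjust $\gamma$ to the observed accuracy. On randomly ordered data sets, two of these rules performed about as well as the best $\gamma$ in hindsight, or better. Their theorems, however, recover only the original $O(T^{2/3})$ bound. The question behind their experiments was left open: can an online procedure match the actual performance of the best rate on every data set?

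The difficulty is greatest when the dimension is comparable to $T$. Exploration may then pay off only after a constant fraction of the rounds has been spent on it. Exploring needlessly costs $\Omega(T)$ mistakes, and so can starting late. The decision must therefore be made after $o(T)$ rounds, when none of the candidates may have learned anything useful.

We show that this decision can be made. The mistakes that a smooth Banditron would make over its whole run can be forecast from an arbitrarily small fraction of the labels. This gives the following results.

* The best exploration rate and step size can be matched up to $o(T)$ mistakes, with no condition on the dimension, the covariance or the labels (Theorem 1).
* The same holds for exponentially large families of contractive first-order learners (Corollary 6). It also holds for rules that revise the rate a bounded number of times, choosing from a finite set with probabilities Lipschitz in the observed error (Corollary 8).
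* For the quadratic potential, the worst-case cost of learning the rate is $T/(\log T)^{\Theta(1)}$ (Theorems 2 and 9). For unrestricted base learners it is $\Omega(T)$ (Theorem 10).

All upper bounds assume a fixed number of classes, random order, and advance knowledge of the unlabeled instances. They do not cover the original, discontinuous Banditron update. They are statistical guarantees, and we make no claim of practical efficiency.

Section 2 discusses earlier work. Section 3 presents the algorithm and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 lists the remaining questions.

## 2. RELATED WORK

Later algorithms improved Banditron's surrogate regret to order $\sqrt T$, up to logarithms [2, 19]. These results compare mistakes with the surrogate loss of a fixed classifier. They do not compare different tunings of a learner.

Bandit model selection treats each tuning as a black box. Corral [1] competes with regret bounds of stable base algorithms. Data-driven regret balancing [16] uses realized regret, but its guarantee is quadratic in the regret coefficient and becomes vacuous when the best base learner has regret $T^{3/4}$. Losses of this kind are unavoidable in general [14]. Regret of order $T/\mathrm{polylog}\,T$ also arises against policies with few internal states [6], whereas our learners have arbitrarily high-dimensional states.

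The closest ideas come from the estimation of learnability. Kong and Valiant [10] estimate the error of the best linear predictor from fewer samples than are needed to find it. The value of the best bandit policy can be estimated similarly under linear rewards, with Gaussian contexts [11] or with moment and conditioning assumptions [12]. Foster, Krishnamurthy and Luo [7] used such estimates to steer a bandit algorithm, and we follow that idea. Wang and Xu [21] predict accuracy from a small pilot through second moments, which determine the squared risk of learners linear in the labels. Here we must forecast the classification mistakes of a nonlinear $T$-step online process on an arbitrary data set.

We borrow several tools. Inequality (3) below is the $H^\infty$ property of least mean squares [8]. Extrapolation beyond the available sample appears in unseen-species estimation [15] and in simulation-extrapolation [5]. Section 3.5 uses trigonometric approximation as in [13]. Section 4.1 hides a signal at a high frequency, as in continuous LWE [4].

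## 3. LEARNING THE TRADEOFF FROM A SHORT PILOT

### 3.1 Preliminaries

A data set consists of $T$ examples $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $|x_i|\le1$ and $y_i\in\{1,\dots,K\}$. The examples arrive in uniformly random order. The tuning algorithm knows $x_1,\dots,x_T$ and sees the index of each arrival. For a learner $A$, let $M(A)$ be its expected number of mistakes when run alone. We write $e_k$ for the $k$th unit vector and $\|\cdot\|$ for the Euclidean norm of a sequence of vectors.

Fix a twice differentiable potential $\psi:\mathbb R^K\to\mathbb R$ with $\mu I\preceq\nabla^2\psi\preceq I$, $\mu>0$, and $|\nabla\psi(0)|\le1$. Fix also a link $q$ from $\mathbb R^K$ to distributions over labels, with $L$-Lipschitz coordinates. Two admissible potentials are $\frac12|f|^2$ and $\log\sum_ke^{f_k}+\frac\mu2|f|^2$ with $\mu\le\frac12$.

**Algorithm 1: Smooth Banditron with parameters $\gamma,\eta\in[0,1]$**

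1. Set $W=0$. In each round, receive $x$ and compute $f=W^\top x$.
2. With probability $\gamma$, explore by drawing $\tilde y$ uniformly. Otherwise draw $\tilde y\sim q(f)$. Predict $\tilde y$.
3. Set $z=(K/\gamma)e_{\tilde y}$ if the round was exploratory and the prediction correct. Otherwise set $z=0$.
4. Update $W\leftarrow W+\eta\,x\,(z-\nabla\psi(f))^\top$.

Banditron corresponds to $\psi(f)=\max_kf_k$ and greedy prediction, with an estimate $z$ that also uses the greedy rounds. Let $M(\gamma,\eta)$ denote the expected mistakes of Algorithm 1.

**THEOREM 1.** *There is an algorithm whose expected number of mistakes, on every randomly ordered data set with known instances, is at most*
$$\inf_{\gamma,\eta\in[0,1]}M(\gamma,\eta)+\varepsilon_TT,$$
*where the sequence $\varepsilon_T\to0$ depends only on $K$, $\mu$ and $L$.*

**THEOREM 2.** *For $\psi(f)=\frac12|f|^2$, Theorem 1 holds with $\varepsilon_T=O(\log^{-1/5}T)$. The constant depends only on $K$ and $L$.*

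Both theorems use the following scheme.

**Algorithm 2: Pilot and commit, with rate $\delta\le1/K$**

1. Draw $n\sim\mathrm{Bin}(T,K\delta)$ and guess uniformly in the first $n$ rounds. Let $S$ be the set of examples guessed correctly.
2. Select a learner $\hat A$ using only the instances, $S$, the labels of $S$, and private randomness.
3. Form $S'$ by deleting each element of $S$ independently with probability $(K-1)\delta/(1-\delta)$.
4. Run $\hat A$ from its initial state on the remaining stream. Insert the examples of $S'$, in random order and at uniformly random positions, as simulated rounds.

**PROPOSITION 1.** *The set $S$ contains each example independently with probability $\delta$. Algorithm 2 makes at most $K\delta T+\mathbb E M(\hat A)$ expected mistakes.*

PROOF. Each example independently belongs to the pilot with probability $K\delta$. A uniform guess is correct with probability $1/K$ whatever the label. This proves the first claim.

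Let $U$ be the set of examples never given to $\hat A$. Conditionally on $S$, each example independently belongs to $U$ with probability $(K-1)\delta/(1-\delta)$, whether or not it lies in $S$. Hence $U$ is independent of $\hat A$. The other examples reach $\hat A$ in uniformly random order. Its input is therefore distributed as a prefix, of independent length, of a random ordering of the whole data set. Its conditional expected mistakes are at most $M(\hat A)$. ∎

In Step 2 we forecast $M(A)$ for each candidate and select the smallest forecast. If all forecasts are within $\varepsilon T$ of the truth with probability at least $1-\beta$, the expected mistakes are at most
$$\mathbb E\min_AM(A)+(K\delta+2\varepsilon+\beta)T.\tag{1}$$
The expectation allows the candidates themselves to depend on $S$.

### 3.2 Reducing $T$ Rounds to a Few Layers

**DEFINITION 3.** *Consider a learner that represents each instance by a known vector of norm at most 1 and starts from $W_0=0$. In round $t$, on an example with vector $v_t$ and label $y_t$, it computes $f_t=W_{t-1}^\top v_t$, errs with conditional probability $\ell_t(f_t,y_t)$, and updates*
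$$W_t=W_{t-1}+v_t\big(u_t(f_t,y_t,\omega_t)-f_t\big)^\top.\tag{2}$$
*The coins $\omega_t$ are finitely valued and independent of each other and of the order. For $0<\kappa\le1\le\Lambda$, the learner is **$(\kappa,\Lambda)$-contractive** if, for all arguments,*

*(a) $\mathbb E|u_t(f,y,\omega_t)-u_t(f',y,\omega_t)|^2\le(1-\kappa)^2|f-f'|^2$;*

*(b) $u_t$ and $\ell_t$ are $\Lambda$-Lipschitz in $f$;*

*(c) $|u_t(0,y,\omega)|\le\Lambda$ and $|u_t(f,y,\omega)-u_t(f,y',\omega)|\le\Lambda$.*

Algorithm 1 has this form after rescaling $W$. Take $v=\sqrt\eta\,x$ and
$$u(f,y,\omega)=f-\nabla\psi(f)+(K/\gamma)\,\omega\,e_y,$$
where $\omega\sim\mathrm{Bernoulli}(\gamma/K)$ indicates a successful exploration. For $\gamma\ge\gamma_0>0$ and every $\eta$, it is contractive with $\kappa=\mu$ and $\Lambda=L+2K/\gamma_0$. The same holds for any fixed schedule $\gamma_t\ge\gamma_0$.

Fix the order and number the examples by arrival. Given any sequence $g\in(\mathbb R^K)^T$, run (2) with $g_t$ in place of $u_t(\cdot)$, and let $Pg$ be the resulting sequence of scores. The map $P$ is linear and does not depend on the labels. Define
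$$g^0=0,\qquad g^j_t=u_t\big((Pg^{j-1})_t,\,y_t,\,\omega_t\big).$$

**PROPOSITION 2.** *We have $\|P\|_{\rm op}\le1$. For a $(\kappa,\Lambda)$-contractive learner and $r\ge1$,*
$$\mathbb E\sum_t\big|\ell_t(f_t,y_t)-\ell_t((Pg^r)_t,y_t)\big|\le\Lambda^2(1-\kappa)^rT/\kappa.$$

PROOF. In the run that defines $h=Pg$,
$$\|W_t\|_F^2-\|W_{t-1}\|_F^2\le2\langle h_t,g_t-h_t\rangle+|g_t-h_t|^2=|g_t|^2-|h_t|^2.\tag{3}$$
Summing gives $\|Pg\|\le\|g\|$.

Put $f^j=Pg^j$ and $N(h)=(\mathbb E\|h\|^2)^{1/2}$. The true scores $f$ are the image under $P$ of the sequence $u_t(f_t,y_t,\omega_t)$. Both $f_t$ and $f^j_t$ depend only on coins before round $t$. Condition (a) therefore gives $N(f-f^j)\le(1-\kappa)N(f-f^{j-1})$. Since $f^0=0$,
$$N(f)\le N(f-f^1)+N(f^1)\le(1-\kappa)N(f)+\Lambda\sqrt T.$$
Thus $N(f-f^r)\le(1-\kappa)^r\Lambda\sqrt T/\kappa$. Condition (b) and Cauchy–Schwarz finish the proof. ∎

### 3.3 Forecasting Mistakes Using Few Labels

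It remains to evaluate a bounded number of layers when most labels are missing. Importance weighting handles the linear maps. The difficulty is to apply a nonlinear function to a score whose estimate is very noisy.

**DEFINITION 4.** *Give the examples i.i.d. seeds $\zeta_1,\dots,\zeta_T$ from a finite probability space in which an event of probability $\delta$ is called active. An **estimator of rate $\delta$** is a vector $H(\zeta)\in(\mathbb R^p)^T$ computed from the seeds and the labels of examples with active seeds.*

*For seed vectors $\zeta,\zeta'$, let $J$ be the $pT\times T$ matrix whose $j$th column is the change in $H(\zeta)$ when $\zeta_j$ alone is replaced by $\zeta'_j$. The estimator is **$B$-stable** if $\|J\|_{\rm op}\le B$ for all $\zeta,\zeta'$ and all labelings.*

Algorithm 2 can compute any estimator of rate at most $\delta$. It thins $S$ to the required rate and draws each seed conditionally on whether it is active. Independent estimators can share a pilot whose rate is the sum of their rates.

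Several operations preserve stability directly from the definition:

* applying a linear map of norm at most 1;
* averaging estimators that use the same seeds;
* computing each seed from a richer seed of the same example.

Stacking estimators gives a stability constant at most the sum of theirs.

**PROPOSITION 3.** *Let $H$ be $B$-stable.*

*(i) For every unit vector $a$, $\Pr(|\langle a,H-\mathbb EH\rangle|>s)\le2e^{-s^2/(2B^2)}$.*

*(ii) If each $\Psi_i:\mathbb R^p\to\mathbb R$ has gradient and Hessian of norm at most $C$, then $(\Psi_i(H_i))_i$ is $(CB+C\sqrt pB^2)$-stable.*

PROOF. (i) We use [3, Theorem 6.7]. Let $Z$ be a function of independent variables, and let $Z_j$ be its infimum over the $j$th variable. If $\sum_j(Z-Z_j)^2\le B^2$ everywhere, then $\Pr(Z-\mathbb EZ>s)\le e^{-s^2/(2B^2)}$. For $Z=\pm\langle a,H\rangle$, choose each $\zeta'_j$ to attain the infimum. The sum is then $|J^\top a|^2\le B^2$.

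(ii) Write $J_{ij}\in\mathbb R^p$ for the blocks of $J$. The new matrix has entries $\langle\nabla\Psi_i(H_i),J_{ij}\rangle+R_{ij}$, where $|R_{ij}|\le C|J_{ij}|^2$. The first part has norm at most $CB$. The absolute row sums of $R$ are at most $CpB^2$, and its absolute column sums are at most $CB^2$. Schur's test gives $\|R\|_{\rm op}\le C\sqrt pB^2$. ∎

The next proposition is the main step. Removing the bias of a nonlinear function calls for many independent copies of an estimator, which would require too many labels. We instead use heavily overlapping copies and extrapolate to independence.

**PROPOSITION 4.** *Let $H$ be $B$-stable of rate $\delta$, let $\sigma_i:\mathbb R^p\to\mathbb R$ be $\Lambda$-Lipschitz, and let $\varepsilon>0$. There is a $B'$-stable estimator $G$, of rate between $\delta$ and $3\delta$, such that*
$$|\mathbb EG_i-\sigma_i(\mathbb EH_i)|\le5\varepsilon$$
*for every $i$ and every labeling. The constant $B'$ depends only on $B,p,\Lambda,\varepsilon$. The seed space of $G$ depends only on these parameters and the seed space of $H$.*

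PROOF. All constants below depend only on $B,p,\Lambda,\varepsilon$. Fix $i$ and put $h=\mathbb EH_i$. Proposition 3(i) gives $(\mathbb E|H_i-h|^j)^{1/j}\le C_1\sqrt j$ for all $j\ge1$.

*Step 1: smoothing.* Take a real Schwartz function of integral 1 whose Fourier transform has compact support. Convolving $\sigma_i$ with a sufficiently concentrated rescaling of it gives a function $\phi$ with $\sup|\phi-\sigma_i|\le\varepsilon$. The gradient of $\phi$ is bounded and band-limited. Bernstein's inequality for band-limited functions therefore gives $\sup\|D^j\phi\|\le C_2^j$ for all $j\ge1$.

*Step 2: Taylor expansion.* Let $H^\circ=H_i(\zeta^\circ)$ for an independent seed vector $\zeta^\circ$, and define
$$Q(v)=\sum_{j=1}^k\frac1{j!}D^j\phi(H^\circ)[v-H^\circ,\dots,v-H^\circ].$$
Then
$$\mathbb E|\phi(h)-\phi(H^\circ)-Q(h)|\le\frac{(C_1C_2\sqrt{k+1})^{k+1}}{(k+1)!}.$$
Fix $k\ge2$ so that this is at most $\varepsilon$.

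*Step 3: an analytic path.* Let $N_s$ average a function of $\zeta$ after resampling each seed independently with probability $1-e^{-s}$. This is a symmetric Markov semigroup with spectral gap 1. Set
$$\Theta(s)=\mathbb E\,Q\big((N_sH_i)(\zeta)\big).$$
This is a polynomial in $e^{-s}$, so it extends to complex $s$.

Stein's theorem [17, Chapter III] states that a symmetric Markov semigroup extends to contractions on $L^k$ in the sector $|\arg s|<\frac\pi2(1-|2/k-1|)=\pi/k$. Apply it to each coordinate of $H_i-h$ and write
$$N_sH_i-H^\circ=N_s(H_i-h)+(h-H^\circ).$$
The $k$th moment of this vector is bounded, so $|\Theta|\le C_3$ throughout the sector.

For real $s\ge0$, the $L^2$ norm of $N_s(H_i-h)$ is $O(e^{-s})$ and its $L^{2k}$ norm is bounded. Cauchy–Schwarz gives $|\Theta(s)-\mathbb EQ(h)|\le C_4e^{-s}$. Fix $s_*>1$ so that this is at most $\varepsilon$.

*Step 4: extrapolation.* The map
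$$s\mapsto w=\frac{s_*^{k/2}-s^{k/2}}{s_*^{k/2}+s^{k/2}}$$
sends the sector conformally onto the unit disc and sends $s_*$ to 0. It sends $[1/(2k),1/k]$ into $(0,\rho]$ for some constant $\rho<1$. Choose $m$ with $C_3\rho^m\le\varepsilon$, and choose distinct points $s_1,\dots,s_m$ in this interval, with images $w_l$.

Put $F(w)=\Theta(s)$ and $b(w)=\prod_l\frac{w-w_l}{1-w_lw}$. We have $|b|=1$ on the unit circle. Integrating $F(w)/(wb(w))$ over circles of radius tending to 1 gives
$$\Big|\frac{F(0)}{b(0)}+\sum_l\frac{F(w_l)}{w_lb'(w_l)}\Big|\le C_3.$$
Since $|b(0)|\le\rho^m$, the real constants $c_l=-b(0)/(w_lb'(w_l))$ satisfy
$$\Big|\Theta(s_*)-\sum_lc_l\Theta(s_l)\Big|\le\varepsilon.$$

*Step 5: the estimator.* Give each example $n$ independent seeds $\zeta_n^\circ,\zeta_n,\zeta_n^1,\dots,\zeta_n^k$ and independent standard exponential clocks $\tau_n^1,\dots,\tau_n^k$. Only comparisons of the clocks with $s_1,\dots,s_m$ and $1/k$ will matter, so the new seed space is finite.

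Let $H^{a,l}$ be $H_i$ evaluated with seed $\zeta_n^a$ wherever $\tau_n^a\le s_l$, and with seed $\zeta_n$ elsewhere. Declare example $n$ active if $\zeta_n^\circ$ is active, if $\zeta_n$ is active, or if some $\zeta_n^a$ with $\tau_n^a\le1/k$ is active. This covers every label used. Its probability is at least $\delta$ and at most $2\delta+k\cdot\delta/k=3\delta$.

Define
$$G_i=\phi(H^\circ)+\sum_{l=1}^mc_l\sum_{j=1}^k\frac1{j!}D^j\phi(H^\circ)\big[\chi(H^{1,l}-H^\circ),\dots,\chi(H^{j,l}-H^\circ)\big].$$
Here $\chi$ is smooth and compactly supported, satisfies $|\chi(v)|\le|v|$, and equals the identity on the ball of radius $R$.

Given $\zeta$ and $\zeta^\circ$, the variables $H^{1,l},\dots,H^{k,l}$ are independent with mean $(N_{s_l}H_i)(\zeta)$. Without $\chi$, we would therefore have $\mathbb EG_i=\mathbb E\phi(H^\circ)+\sum_lc_l\Theta(s_l)$. The differences $H^{a,l}-H^\circ$ have bounded moments of order $k+1$, so inserting $\chi$ changes this mean by at most $C_5/R$. Take $R=C_5/\varepsilon$. The five errors sum to at most $5\varepsilon$.

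Finally, $G_i$ is a function of the $i$th blocks of $km+1$ stable copies of $H$. This function has uniformly bounded gradient and Hessian, so Proposition 3(ii) gives stability. ∎

**PROPOSITION 5.** *Let $\|P\|_{\rm op}\le1$ and $\Lambda\ge1$. Let $g^0=0$ and $g^j_i=\sigma^j_i((Pg^{j-1})_i,y_i)\in\mathbb R^K$ for $j\le r$. Suppose each $\sigma^j_i$ is $\Lambda$-Lipschitz in its first argument and changes by at most $\Lambda$ when the label changes. For any $\varepsilon,\delta\in(0,1)$, there is a $B$-stable estimator $G$ of rate at most $\delta$ with*
$$\|\mathbb EG-g^r\|\le\varepsilon\sqrt T.$$
*Both $B$ and the seed space depend only on $K,\Lambda,r,\varepsilon,\delta$.*

PROOF. Start with $G^0=0$ and seeds of rate $3^{-r}\delta$. Suppose $G^{j-1}$ has rate $\delta'\ge3^{-r}\delta$. Let $V_i=e_{y_i}/\delta'$ if $i$ is active, and $V_i=0$ otherwise. Then $V$ is $(1/\delta')$-stable and $\mathbb EV_i=e_{y_i}$. Writing $\bar v_y$ for $v_y$ clipped to $[0,1]$, define
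$$\bar\sigma_i(f,v)=\sigma^j_i(f,1)+\sum_y\bar v_y\big(\sigma^j_i(f,y)-\sigma^j_i(f,1)\big).$$
This function is $O(K\Lambda)$-Lipschitz, and $\bar\sigma_i(f,e_y)=\sigma^j_i(f,y)$.

Apply Proposition 4 to $H=(PG^{j-1},V)$ and to each coordinate of $\bar\sigma_i$, using the same new seeds for all coordinates. The rate at most triples. For any prescribed $\varepsilon'$, we obtain a stable $G^j$ with
$$\|\mathbb EG^j-g^j\|\le\Lambda\|\mathbb EG^{j-1}-g^{j-1}\|+\varepsilon'\sqrt T.$$
Take $\varepsilon'=\varepsilon/(r\Lambda^r)$. ∎

**THEOREM 5.** *For all $K,\kappa,\Lambda$ and $\varepsilon,\delta\in(0,1)$, there is $c>0$ with the following property. From the instances and one pilot of rate $\delta$, one can compute for every $(\kappa,\Lambda)$-contractive learner $A$ a forecast satisfying*
$$\Pr\big(|\hat M(A)-M(A)|>\varepsilon T\big)\le2e^{-2cT}.$$

PROOF. Choose $r$ so that the error in Proposition 2 is at most $\varepsilon T/4$. For each hypothetical order and sequence of coins, append a final layer computing $\ell_t((Pg^r)_t,y_t)$. Apply Proposition 5 to these $r+1$ layers with accuracy $\varepsilon/4$.

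Attach the seeds to the examples, and use the same seeds for every order, coin sequence and learner. Average the estimator of the final layer over orders and coins. The average is still $B$-stable. Let $\hat M(A)$ be the sum of its $T$ entries. Then $|\mathbb E\hat M(A)-M(A)|\le\varepsilon T/2$, and Proposition 3(i) gives the claim with $c=\varepsilon^2/(16B^2)$. ∎

A union bound and (1) give the following consequence.

**COROLLARY 6.** *For all $K,\kappa,\Lambda$ and $\varepsilon>0$, there are $c>0$ and $T_0$ such that the following holds for $T\ge T_0$. Given at most $e^{cT}$ learners that are $(\kappa,\Lambda)$-contractive, Algorithm 2 makes at most $\min_AM(A)+\varepsilon T$ expected mistakes.*

The candidates may differ in their schedules, step sizes, potentials, links and feature maps.

**Remark I.** Suppose $\ell_t\in[0,1]$ only bounds the mistake probability from above. The same proofs apply with $M(A)$ replaced by $\mathbb E\sum_t\ell_t(f_t,y_t)$. This covers greedy prediction, with ramp loss as the benchmark.

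It also covers some learners that use feedback from their own greedy predictions. Let $m$ be the margin $f_y-\max_{k\ne y}f_k$, clipped to $[0,1]$. Set $\xi_0=[\text{greedy round}]/(1-\gamma)$ and $\xi_1=(K/\gamma)[\text{successful exploration}]$. The unbiased estimate $z=(m\xi_0+(1-m)\xi_1)e_y$ is computable from bandit feedback. For $\gamma\le\frac12$, the difference $\xi_0-\xi_1$ has mean zero and second moment at most $2K/\gamma$. Hence $u=f+\eta(z-\nabla\psi(f))$ has squared contraction factor at most $(1-\eta\mu)^2+4K\eta^2/\gamma$. Condition (a) holds with $\kappa=\eta\mu/4$ whenever $0<\eta\le\mu\gamma/(8K)$.

### 3.4 Finding the Best $\gamma$ Using Forecasts

The constant $\Lambda$ diverges as $\gamma\to0$. However, a learner with small $\gamma$ uses so few labels that the pilot can supply all of them.

**PROPOSITION 6.** *From one pilot of rate $2\varepsilon$, one can construct for every $\gamma<\varepsilon$ and every $\eta$ a learner $A$ and a forecast such that*
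$$\mathbb EM(A)\le M(\gamma,\eta)+\varepsilon T,\qquad\Pr\big(|\hat M(A)-M(A)|>\varepsilon T\big)\le2e^{-2\varepsilon^4T}.$$

PROOF. Generate independent labeled subsets $S_1,S_2$, each of rate $\varepsilon$. The learner $A$ always predicts from $q(f)$ and uses the update of Algorithm 1. On an example $i\in S_1$, it sets $z=(K/\gamma)e_{y_i}$ with probability $\gamma/(K\varepsilon)$. In every other case it sets $z=0$. Averaged over $S_1$, its scores and examples have the same joint law as in Algorithm 1. This proves the first inequality.

Given $S_1$, we have $M(A)=\sum_i\lambda_i(y_i)$, where $\lambda_i(y)$ is the expected value of $1-q_y(f)$ when example $i$ arrives. The functions $\lambda_i$ take values in $[0,1]$ and depend only on the labels in $S_1$. Apply Hoeffding's inequality to $\hat M(A)=\varepsilon^{-1}\sum_{i\in S_2}\lambda_i(y_i)$. ∎

PROOF OF THEOREM 1. We first discretize the parameters. Replacing $\gamma<T^{-2}$ by 0 changes $M$ by at most 1, because the learner ever explores with probability at most $1/T$.

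For $\gamma\ge T^{-2}$, we have $|z|\le KT^2$. With $z$ fixed, the update is a gradient step on a convex 1-smooth function, so it is nonexpansive in $W$. In particular $\|W_t\|_F=O(T^3)$. Two runs whose parameters differ by at most $h$ can be coupled to have identical coins with probability at least $1-Th$. On this event, their weights separate by $O(T^4h)$ per round. Hence $M$ changes by $O(T^6h)$. For large $T$, a grid of at most $T^{15}$ pairs therefore contains one within 2 of the infimum.

Fix $\varepsilon\le1/(3K)$. For grid points with $\gamma\ge\varepsilon$, use Theorem 5 with rate $\varepsilon$. Replace the other grid points by the learners of Proposition 6. The total rate is $3\varepsilon$, and the probability that any forecast fails is exponentially small. By (1), the excess is at most $(3K+3)\varepsilon T+3$ for all $T$ above a threshold depending only on $K,\mu,L,\varepsilon$. Let $\varepsilon$ decrease sufficiently slowly with $T$. ∎

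For the logistic potential, strong convexity can be replaced by a dependence on the size of the scores.

**COROLLARY 7.** *Let $\psi(f)=\log\sum_ke^{f_k}$ and $q=\nabla\psi$. Put $R(\gamma,\eta)^2=T^{-1}\mathbb E\sum_t|f_t|^2$. For $0<\varepsilon\le\frac12$ and $T\ge T_0(K,\varepsilon)$, Algorithm 2 can achieve expected mistakes at most*
$$\inf_{\gamma,\eta}\big\{M(\gamma,\eta)+\varepsilon(1+R(\gamma,\eta))T\big\}.$$

PROOF. Let $\mu=\varepsilon^2$, and let primes denote the run with potential $\psi+\frac\mu2|f|^2$ and the same link, order and coins. Put $a=q(f)-q(f')$. Since $\psi$ is convex and $\frac12$-smooth, $\langle f-f',a\rangle\ge2|a|^2$. In one round, $\|W-W'\|_F^2$ increases by at most
$$-2\eta\langle f-f',a-\mu f'\rangle+\eta^2|a-\mu f'|^2\le\eta\big(\mu|f|^2-2|a|^2\big).$$
Summing gives $\sum_t|a_t|^2\le\mu\sum_t|f_t|^2$, which is trivial for $\eta=0$. The expected mistakes of the two runs thus differ by at most $\varepsilon RT$. Apply Theorem 1 to the modified potential. ∎

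We can also compete with rules that react to performance, in the spirit of [18]. Fix a step size, a finite set $\Gamma\subset(0,1]$, and a division of the rounds into $m$ epochs. A *feedback rule* runs Algorithm 1 and draws the rate of each epoch from $\Gamma$. Its probabilities may depend on earlier rates, and are $L$-Lipschitz in the earlier epochs' mistake counts divided by $T$.

**COROLLARY 8.** *For fixed $K,\mu,L,m,\Gamma$, Algorithm 2 can match the best feedback rule up to $o(T)$ expected mistakes, uniformly over data sets.*

PROOF. Run all rate sequences $\mathbf g\in\Gamma^m$ with a common order and common internal randomness. Let $n_e(\mathbf g)$ be the mistakes in epoch $e$, divided by $T$. A rule with probabilities $p_e$ makes $T\,\mathbb E\Phi(n)$ expected mistakes, where
$$\Phi(n)=\sum_{\mathbf g}\Big(\prod_ep_e\big(g_e\mid\mathbf g_{<e},n_{<e}(\mathbf g)\big)\Big)\sum_en_e(\mathbf g).$$
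On the unit cube, $\Phi$ has a Lipschitz constant independent of the rule and of $T$.

Each $n_e(\mathbf g)$ differs from $T^{-1}\sum_{t\in e}\ell_t(f_t,y_t)$ by a martingale sum of variance at most $1/T$. Propositions 2, 3 and 5 therefore give, for every order and coin sequence, an estimate $\hat n$ that we clip to the cube. At any fixed pilot rate, $\mathbb E|\hat n-n|$ can be made arbitrarily small for large $T$.

Forecast each rule by averaging $T\Phi(\hat n)$ over orders and coins. The expected supremum of the errors over all rules is $O(T\,\mathbb E|\hat n-n|)$. Select a rule with a nearly smallest forecast and apply Proposition 1. ∎

### 3.5 Finding the Best $\gamma$ for the Quadratic Potential

The constants in Proposition 5 grow very quickly with the depth. For the quadratic potential, the scores are linear in the label indicators, and a direct estimator gives an explicit rate.

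PROOF OF THEOREM 2. Set $\varepsilon=C\log^{-1/5}T$ for a large constant $C$. We keep the grid and Proposition 6, and change only the forecasts for $\gamma\ge\varepsilon$. It suffices to estimate the expectation of $T^{-1}\sum_tq_{y_t}(f_t)$.

Fix the order and coins. Here $u=z$, so Proposition 2 gives $f_t=\sum_sc_{ts}e_{y_s}$ for a known matrix $(c_{ts})$ of norm at most $b=K/\varepsilon$. At most $\varepsilon T$ scores lie outside the cube $[-b/\sqrt\varepsilon,b/\sqrt\varepsilon]^K$.

Extend $q_y$ from this cube to a periodic Lipschitz function by reflection. By Jackson's theorem, the extension is uniformly within $\varepsilon$ of a trigonometric polynomial $\sum_\xi a_\xi(y)e^{\mathrm i\langle\xi,f\rangle}$. This polynomial has $\varepsilon^{-O(K)}$ terms, with $|a_\xi(y)|\le2$ and $|\xi|_\infty\le\Omega=O(1/\varepsilon)$. Substituting it changes the average by at most $3\varepsilon$.

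Fix $\xi$, and let $m_s,m'_s$ be independent Bernoulli$(\varepsilon)$ variables. Define
$$X_t=\prod_s\Big(1+\frac{m_s}\varepsilon\big(e^{\mathrm ic_{ts}\xi_{y_s}}-1\big)\Big),\qquad Z_\xi=\frac1T\sum_t\frac{m'_t}\varepsilon\,a_\xi(y_t)X_t.$$
This has rate at most $2\varepsilon$. Since $\mathbb EX_t=e^{\mathrm i\langle\xi,f_t\rangle}$, it is unbiased for the contribution of $\xi$.

To bound the variance, put $\beta_{ts}=1-e^{-\mathrm ic_{ts}\xi_{y_s}}$ and $D=\beta\beta^*$. Then
$$\frac{X_t}{\mathbb EX_t}=\prod_s\big(1+(m_s/\varepsilon-1)\beta_{ts}\big).$$
Expand the product over subsets of indices. Different subsets are uncorrelated, so the covariance matrix of these variables is at most $\sum_{j\ge1}\varepsilon^{-j}D^{\circ j}/j!$ in the semidefinite order. Here $\circ$ denotes the entrywise power; tuples with repeated indices only add positive semidefinite terms.

We have $D_{tt}\le\Omega^2b^2$. Separating the linear term of $\beta$ and applying Schur's test to the remainder gives $\|\beta\|_{\rm op}\le\Omega b+\Omega^2b^2$. Schur's product inequality gives $\|D^{\circ j}\|_{\rm op}\le\|D\|_{\rm op}(\max_tD_{tt})^{j-1}$. As $|\mathbb EX_t|=1$, the covariance of $X$ has norm $V\le\exp(O(\varepsilon^{-5}))$. Conditioning on $(m_s)$ yields
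$$\operatorname{Var}Z_\xi\le\frac{4V}T+\frac{4(1+V)}{\varepsilon T}.$$

Sum over $\xi$, take the real part, and average over orders and coins, keeping the seeds attached to the examples. For large $C$, the result has standard deviation at most $T^{-1/3}$. It is therefore within $4\varepsilon$ of the target except with probability $T^{-1/2}$. The median of 65 independent copies fails with probability $O(T^{-16})$, which allows a union bound over the grid. The total rate is $O(\varepsilon)$, so (1) gives excess $O(\varepsilon T)$. ∎

## 4. LOWER BOUNDS

Both lower bounds hold for arbitrary bandit algorithms that know the instances. The algorithm need not run any of the candidates.

### 4.1 The Quadratic Potential

**THEOREM 9.** *Let $K=3$ and $\psi(f)=\frac12|f|^2$, with link $q_2=\min\{1,(f_2-f_3)_+\}$, $q_1=1-q_2$, $q_3=0$. For all large $T$, there are $\gamma,\eta$ such that every algorithm, on some randomly ordered data set, makes at least*
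$$\min\{M(0,\eta),M(\gamma,\eta)\}+T/\log^{16}T$$
*expected mistakes.*

PROOF. Set
$$w=4\sqrt{\log T},\qquad\Delta=\gamma=w^{-3},\qquad\eta=w^{-15},\qquad d=\lceil Tw^{-21}\rceil.$$
Draw the $x_i$ independently from the unit sphere and draw $\theta\sim N(0,I_d)$. Put $g_i=\langle\theta,x_i\rangle$. In scenario $\iota\in\{0,1\}$, draw the labels independently with probabilities
$$p_1=\tfrac13+2\Delta,\qquad p_{2,3}=\tfrac13-\Delta\pm h(g_i),\qquad h(g)=\Delta\sin g-\tfrac\iota8\cos(wg).$$
It suffices to prove the bound on average in one scenario. With rate 0, the learner always predicts 1 and makes $M_0=(1-p_1)T$ mistakes on average.

*Exploration helps in scenario 1.* Given $\theta$, the stream is i.i.d. Let $v_t$ be column 2 of $W_t$ minus column 3. It follows least mean squares with target $\bar z=z_2-z_3$, where $\mathbb E[\bar z\mid x,\theta]=2h(g)$ and $\mathbb E\bar z^2\le3/\gamma$. By symmetry, the cosine does not affect the least-squares solution, which is
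$$v^*=d\,\mathbb E[\bar zx\mid\theta]=2\Delta F(|\theta|/\sqrt d)\,\theta,\qquad F(r)=\frac{\mathbb E[V\sin(rV)]}r.$$
Here $V$ is $\sqrt d$ times a coordinate of a random unit vector. Since $\mathbb EV^2=1$ and $\mathbb EV^4\le3$, we have $|F|\le1$, $|F'|\le1$ and $F(1)\ge\frac12$.

The least-squares residual is uncorrelated with $x$. Expanding $\mathbb E|v_t-v^*|^2$ and telescoping therefore gives
$$\frac1T\sum_t\mathbb E\langle v_{t-1}-v^*,x_t\rangle^2\le\frac{4\Delta^2d}{\eta T}+\frac{3\eta}\gamma=O(w^{-12}).$$
Let $a=2\Delta F(1)\in[\Delta,2\Delta]$. Replacing $\langle v^*,x\rangle$ by $ag$ costs $O(d^{-1/2})$ in mean absolute error, and removing the cap in $q_2$ costs at most $a^2$. Thus $\mathbb E|q_2-ag_+|=O(w^{-6})$ on average over rounds.

Marginally, $g$ is standard normal. Integration by parts gives $\mathbb E[g_+\cos(wg)]=-(2\pi)^{-1/2}w^{-2}+O(w^{-3})$. Relative to predicting 1, a nonexploratory round gains $q_2(p_2-p_1)$, whose average is
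$$\frac a{8\sqrt{2\pi}\,w^2}-O(w^{-6}).$$
Exploration costs $2\Delta\gamma=O(w^{-6})$ per round. Hence, for large $T$,
$$\mathbb EM(\gamma,\eta)\le M_0-Tw^{-5}/25.\tag{4}$$

*The scenarios are hard to distinguish.* We use the restricted isometry bound for independent random unit vectors [20, Theorem 5.65]. For a small absolute $c>0$ and $s=\lfloor cd/\log T\rfloor$, with probability at least $1-1/T$, every set of at most $s$ instances has Gram matrix at least $\frac12I$. Condition on such instances.

Generate each label from an independent indicator of class 1 and a hidden bit that decides between classes 2 and 3. Predicting 1 reveals nothing about this bit. Let $Q$ count predictions other than 1, and let $\pi_\iota=\Pr(Q>s)$ in scenario $\iota$. Given the order, the indicators and the algorithm's coins, the event $Q>s$ is decided by a decision tree that reads at most $s$ bits.

Put $c_0=\frac13-\Delta$. Each $\pm1$ bit can be generated by choosing one of two types with equal probability. The first type has mean $2\Delta\sin(g_i)/c_0$, and the second has mean $-\iota\cos(wg_i)/(4c_0)$.

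Fix a leaf of the tree. Condition on the types of its bits and on the values $g_i$ of those of the first type. The remaining $n\le s$ values are Gaussian with covariance at least $\frac12I$. The ratio of the leaf's conditional probabilities in scenarios 1 and 0 is
$$\mathbb E\prod_{i=1}^n\Big(1\pm\frac{\cos(wg_i)}{4c_0}\Big)\le\sum_{k\in\{-1,0,1\}^n}2^{-|k|^2}e^{-w^2|k|^2/4}=(1+T^{-4})^n\le2.$$
Here we expanded the cosines into exponentials and used $4c_0\ge1$. Summing over leaves gives $\pi_1\le2\pi_0+1/T$.

*Conclusion.* In scenario 0, each prediction other than 1 costs at least $2\Delta$, so the algorithm makes at least $M_0+2\Delta s\pi_0$ expected mistakes. In scenario 1, it makes at least $M_0-s-\pi_1T$.

Note that $s=\Theta(Tw^{-23})$. If $\pi_1\le w^{-5}/50$, then (4) gives excess $\Omega(Tw^{-5})$ in scenario 1. Otherwise $\pi_0=\Omega(w^{-5})$, and the excess in scenario 0 is $\Omega(Tw^{-31})$. Both exceed $T/\log^{16}T$ for large $T$. ∎

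### 4.2 Unrestricted Base Learners

**THEOREM 10.** *For $K=3$, there is a learner with uniform exploration such that every algorithm, on some randomly ordered data set, makes $\Omega(T)$ more expected mistakes than the better of the rates $0$ and $0.1$.*

PROOF. Let instance $i$ encode a uniformly random $a_i\in\mathbb F_2^n$, where $n=\lfloor T/2000\rfloor$. Its label is independently 1 with probability 0.4, and is $2+b_i$ otherwise. In scenario 0, the bits $b_i\in\{0,1\}$ are independent and fair. In scenario 1, $b_i=\langle a_i,\theta\rangle$ for a uniform $\theta\in\mathbb F_2^n$.

The learner records a linear equation whenever an exploratory guess of 2 or 3 is correct. When not exploring, it predicts 1 until the equations determine $\theta$, and then predicts $2+\langle a_i,\theta\rangle$. At rate 0, it makes $0.6T$ mistakes on average.

At rate 0.1 in scenario 1, each round supplies a uniformly random equation with probability 0.02. With probability $1-o(1)$, the first $T/10$ rounds supply at least $2n$ equations, and these have full rank. The expected mistakes are then at most
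$$0.1T+0.9T\big(0.9\cdot0.4+0.1\cdot\tfrac23\big)+o(T)<T/2.$$

For a sufficiently small constant $c\le0.01$, a union bound shows that every $s=\lfloor cT\rfloor$ of the vectors are linearly independent with probability $1-o(1)$. Any $s$ bits then have the same law in both scenarios. With $Q$ and $\pi_\iota$ as above, $\pi_1\le\pi_0+o(1)$.

An algorithm makes at least $0.6T+0.1s\pi_0$ expected mistakes in scenario 0, and at least $0.6T-s-\pi_1T$ in scenario 1. If $\pi_1\le1/20$, its excess is linear in scenario 1. Otherwise it is linear in scenario 0. ∎

## 5. CONCLUSION

On randomly ordered data with known instances and a fixed number of classes, the best exploration rate of a smooth Banditron can be matched with vanishing average excess in every dimension. A short pilot suffices to determine how much exploration will eventually be worth. For the quadratic potential, the worst-case cost of this tuning is $T/(\log T)^{\Theta(1)}$, and for unrestricted learners it is linear.

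Three questions remain open here. The first is whether advance knowledge of the instances is necessary. The second is whether the original Banditron, whose update is neither continuous nor contractive, can be tuned in random order. The third is the optimal rate: our logarithmic exponents do not match, and for general potentials we prove only $o(T)$.
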